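# Oblivious Rounding of Pseudoexpectations and the Completeness of SoS for Subgaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Hopkins, Pensia and Tiegel proved that a pseudoexpectation cannot make the moments of a subgaussian distribution look much larger than Gaussian moments. We ask whether these moments can distinguish a pseudoexpectation from a real distribution at all, and show that they cannot. Every pseudoexpectation of degree $O(k)$ on the unit sphere can be coupled with a real random unit vector so that, for every subgaussian distribution, directional moments of any fixed order agree up to $O(1/\sqrt k)$, in mean and in mean square. The coupling does not depend on the distribution, and the error does not depend on the dimension. Consequently, sum-of-squares proofs of constant degree certify the *actual* moments and resilience of subgaussian data to any fixed accuracy.

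The main tool needs no distributional assumption. Every such pseudoexpectation is a mixture of reweightings in which each bounded quadratic form has expected variance $O(1/k)$, and this rate is optimal. The proof runs Kesten–Stigum reconstruction on a tree of pretty good measurements.

## 1 Introduction

**Motivation: True *vs* Provable Inequalities.** Many estimators in high-dimensional statistics rest on an inequality that the data satisfies in every direction $v$. The sum-of-squares (SoS) method makes such an estimator efficient when the inequality has a low-degree SoS proof in the variable $v$ [HL18, KSS18]. By duality, the inequality must then hold for every *pseudoexpectation* over $v$, and not only for real vectors. We study this gap for the following polynomials.

**Definition 1.1 (Moment Polynomials).** A random vector $X\in\mathbb R^d$ is *$\kappa$-subgaussian* if $\|\langle v,X\rangle\|_{L_m}\le\kappa\sqrt m$ for all unit $v$ and all $m\ge1$. Let $\mathcal M_m$ be the set of polynomials
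$$f(v)=\mathbb E\big[\xi\,\langle v,X\rangle^m\big],$$
where $X$ is $1$-subgaussian and the random weight $\xi\in[-1,1]$ may depend on $X$ in any way.

**Certifiable Subgaussianity.** The main theorem of [DHPT24] states that $\tilde{\mathbb E}\,\mathbb E\langle v,X\rangle^m\le(Cm)^{m/2}$ for every even $m$ and every degree-$m$ pseudoexpectation $\tilde{\mathbb E}$ on the sphere. Thus SoS recovers, up to $C^m$, the bound that holds for the whole class.

A particular distribution usually satisfies much more. Its fourth moments might all lie in $[2.9,3.1]$, or its third moments might all be nearly zero. The theorem certifies neither fact. For general polynomials on the sphere, the known convergence bounds need a degree that grows with $d$ to reach such accuracy.

**This Work.** The proof in [DHPT24] treats pseudoexpectations as the index set of a subgaussian process, and bounds the size of that process. We ask whether the additional indices contribute anything new.

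**Question 1.2.** *Can subgaussian moments distinguish a pseudoexpectation of large constant degree from a real distribution over directions?*

### 1.1 Main Result: One Rounding for All Subgaussian Distributions

An *SoS partition* is a finite family of sums of squares $(q_z)$ with $\sum_zq_z=1$ on the unit sphere. One may read $q_z(v)$ as the probability of outcome $z$ given $v$. Attaching a real vector $u_z$ to each outcome couples the formal variable $v$ with a real random vector.

**Theorem 1.3 (Oblivious Rounding).** *There is a universal constant $C$ with the following property. Let $\tilde{\mathbb E}$ be a degree-$6k$ pseudoexpectation on the unit sphere of $\mathbb R^d$. Then there are an SoS partition $(q_z)$ of degree at most $4k$ and unit vectors $u_z$ such that, for every $m\le k$ and every $f\in\mathcal M_m$,*
$$\sum_z\tilde{\mathbb E}\Big[q_z(v)\big(f(v)-f(u_z)\big)^2\Big]\le\frac{(Cm)^m}{\sqrt k},\tag{1}$$
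$$\Big|\tilde{\mathbb E}f-\sum_z\tilde{\mathbb E}[q_z]\,f(u_z)\Big|\le\frac{(Cm)^{m/2}}{\sqrt k}.\tag{2}$$

The partition and the vectors are chosen before $f$, so the rounding never sees the data. It can be sampled with $d^{O(k)}$ real arithmetic operations (Remark 4.5). Its core is a statement about arbitrary pseudoexpectations.

**Theorem 1.4 (Variance Reduction).** *Let $\tilde{\mathbb E}$ be a degree-$6k$ pseudoexpectation on the unit sphere. There is an SoS partition $(q_z)$ of degree $2k$ such that, for every $r\le k$ and every form $s(v)=\langle v^{\otimes r},Sv^{\otimes r}\rangle$ with $S$ a symmetric matrix,*
$$\sum_z\min_{c\in\mathbb R}\tilde{\mathbb E}\big[q_z\,(s-c)^2\big]\le\frac{18r^2\|S\|_{\rm op}^2}{k}.$$

The rate $1/k$ is optimal already for $r=1$ (Proposition 5.4).

**Discussion.** Global correlation rounding [BRS11, RT12] makes the *covariance* of two typical statistics small. Theorem 1.4 makes the *variance* of each statistic small, and one partition serves all of them. Conditioning on one quadratic form at a time, with an entropy potential, gives a degree bound proportional to $\log d$. Our degree is independent of $d$.

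Certifiably bounded moments alone do not suffice for Theorem 1.3. Let $X$ be the projection of $G\otimes G'$ onto a subspace $U$ of matrices, where $G,G'$ are independent standard Gaussians. For unit $V\in U$,
$$\mathbb E\langle V,X\rangle^4=3+6\operatorname{tr}\big((V^\top V)^2\big).$$
The bound $9$ has a degree-four proof. But approximating the true maximum means deciding whether $U$ nearly contains a rank-one matrix. This is the best separable state problem, which has no polynomial-time approximation scheme under the Exponential Time Hypothesis [HM13].

### 1.2 Implications of Theorem 1.3

The table summarizes the consequences for $1$-subgaussian distributions. Full statements are in Section 5. All degrees are independent of $d$.

| Quantity | Certified by [DHPT24] | Certified here |
|---|---|---|
| Largest $m$-th moment | $(Cm)^{m/2}$ | True maximum $+\,(Cm)^{m/2}/\sqrt k$ (Theorem 5.1) |
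| Smallest $m$-th moment | Not addressed | True minimum $-\,(Cm)^{m/2}/\sqrt k$ (Theorem 5.1) |
| Inequalities with auxiliary variables | Comparison with Gaussian data, up to constants | Proofs for each real direction combine into one proof (Theorem 5.2) |
| Resilience at level $\epsilon$ | $O(\sqrt m\,\epsilon^{1-1/m})$ | True resilience $+\,\gamma$, for any $\gamma>0$ (Theorem 5.3) |

Subgaussianity is needed only for these proofs to exist. A proof, once found, is valid with no assumption on the data, and it can be used inside a larger SoS argument.

### 1.3 Overview of Techniques

**Two Kinds of Statistics.** Recent work [vH25, HST26] shows that a centered subgaussian vector, suitably scaled, is the starting point of a martingale of bounded volatility that ends at a standard Gaussian. Expanding the exponential martingale writes every moment polynomial in terms of quadratic forms of bounded *operator* norm and tensors of bounded *Frobenius* norm. Global correlation rounding handles the tensors. The quadratic forms require Theorem 1.4.

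**Reusing Degree.** Suppose a partition gives unbiased, but extremely noisy, estimates of all the forms we care about. Taking two independent outcomes halves the noise and doubles the degree. We construct a positive operator $K$, adapted to $\tilde{\mathbb E}$, that brings the degree back down. We can then repeat the doubling as often as we like.

**Reconstruction on a Tree.** The result is a binary tree of depth $O(k\log d)$. Each level shrinks an eigenfunction of $K$ by its eigenvalue $\lambda$. After correcting for this, each level multiplies the noise by $1/(2\lambda^2)$. When $2\lambda^2>1$, the dimension-dependent noise at the leaves disappears. Bounded forms have all but $O(1/k)$ of their spectral mass in this range.

**Producing a Real Vector.** After both reweighting steps, every moment polynomial is nearly determined by the first two pseudomoments of $v$. Random signs in an eigenbasis of the pseudocovariance give a real unit vector with nearly the same two moments.

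### 1.4 Related and Prior Work

**Certifiability.** Certifiable moment bounds were introduced in [HL18, KSS18]. They were proved for all subgaussian distributions in [DHPT24], and for log-concave distributions in [Sto26]. These results certify the bound for the class up to constants. For worst-case approximation of $2\to q$ norms, see [HT26].

**Convergence Rates and de Finetti Theorems.** General rates for SoS on the sphere depend polynomially on the dimension [DW12, FF21, JWX26b]. The de Finetti theorems for one-way local measurements in [BCY11, BH13] depend on $\log d$. Dimension-free de Finetti theorems hold in the Frobenius norm [JWX26a, Miy26]. They are closest to our Lemma 4.2, and do not suffice here because a subgaussian fourth moment tensor can have Frobenius norm of order $d$.

**Ideas We Use.** The operator $K$ is a pseudoexpectation version of the pretty good measurement [HW94]. Lemma 3.1(c) adapts the known near-optimality of that measurement [BK02, MLMW24]. The second-moment recursion is that of Kesten and Stigum [KS66]. The principle that broadcastable information is classical goes back to [BCFJS96].

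The martingale in Lemma 4.1 comes from [Son26, HST26]; see also [Erc26]. Chen and Sanz-Alonso [CS26] used the same coupling to expand polynomials of a subgaussian vector. Lemma 4.2 is a version of global correlation rounding.

## 2 Preliminaries

**Notation.** We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $G$ for a standard Gaussian vector. The letters $C,c$ and the symbol $\lesssim$ denote or hide universal constants.

### 2.1 Subgaussian Distributions

Write $X\preceq_{\rm cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$.

**Fact 2.1** ([vH25, Theorem 1.1], building on [Tal87, Liu25]). Every centered $1$-subgaussian $X$ satisfies $cX\preceq_{\rm cx}G$.

**Fact 2.2** ([HST26, Proposition 3.3], combined with Caffarelli's contraction theorem [Caf00]). Let $X$ be finitely supported, with $X\preceq_{\rm cx}G/2$. There are $1$-Lipschitz maps $\Psi_x:\mathbb R^d\to\mathbb R^d$ such that $\mathbb E\Psi_x(G)=x$, and $\Psi_X(G)$ is standard Gaussian when $G$ is independent of $X$.

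### 2.2 Sum-of-Squares: Proofs and Conditioning

Let $\mathcal A$ be a system of polynomial constraints. We write $\mathcal A\vdash_t p\ge0$ if $p$ is a sum of squares, plus SoS multiples of the inequalities in $\mathcal A$, plus polynomial multiples of the equalities, with every term of degree at most $t$. A *degree-$t$ pseudoexpectation satisfying $\mathcal A$* is a linear functional that maps $1$ to $1$ and is nonnegative on all such $p$.

**Fact 2.3** (Duality [JH16]). Suppose $\mathcal A$ proves in degree two that the squared norm of its variables is bounded. Let $t$ be even. If $\tilde{\mathbb E}p\ge0$ for every degree-$t$ pseudoexpectation satisfying $\mathcal A$, then $\mathcal A\vdash_t p+\delta\ge0$ for every $\delta>0$.

A pseudoexpectation is *on the sphere* if it satisfies $\|v\|^2=1$. We identify polynomials that agree on the sphere. If $L$ has degree $t$, then $L[pp']$ is a positive semidefinite bilinear form on polynomials of degree at most $t/2$. Also, for a vector $a$ of polynomials, $\|a\|^2-\langle a,v^{\otimes n}\rangle^2$ is SoS by Lagrange's identity.

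**Claim 2.4.** *Let $s=v^\top\Sigma v$ with $0\preceq\Sigma\preceq I$, and let $\sigma\in[0,1]$. Then $1-s^{2j}$ and $j^2(s-\sigma)^2-(s^j-\sigma^j)^2$ are SoS of degree at most $4j$.*

*Proof.* Both $s$ and $1-s$ are SoS, hence so are $s^i$ and $1-s^i=(1-s)\sum_{l<i}s^l$. Therefore $j\pm h$ are SoS for $h=\sum_{i<j}s^i\sigma^{j-1-i}$. The second polynomial equals $(s-\sigma)^2(j-h)(j+h)$. ∎

We will work with the perturbation
$$\tilde{\mathbb E}'=\Big(1-\frac1{2k}\Big)\tilde{\mathbb E}+\frac1{2k}\mathbb E_{\rm unif},\tag{3}$$
where $\mathbb E_{\rm unif}$ averages over the sphere. On sums of squares, $\tilde{\mathbb E}\le2\tilde{\mathbb E}'$. Moreover, $\tilde{\mathbb E}'$ is strictly positive on nonzero sums of squares.

To *condition* $L$ on a partition $(q_z)$ is to pick $z$ with probability $L[q_z]$ and pass to $L_z[p]=L[q_zp]/L[q_z]$. The degree drops by the degree of the partition. Starting from $\tilde{\mathbb E}'$, a sequence of outcomes has probability zero only if the product of its polynomials is zero, and we discard such sequences. The average of the $L_z$ is then $L$. In particular, conditioning does not increase expected variance.

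## 3 Variance Reduction for Arbitrary Pseudoexpectations

In this section we prove Theorem 1.4. By (3), it suffices to prove it for $\tilde{\mathbb E}'$ with $9$ in place of $18$.

### 3.1 An Operator That Halves the Degree

Let $\phi=v^{\otimes k}$, written in an orthonormal basis of the space of symmetric tensors. This space has dimension $D\le d^k$. For $\deg f\le4k$, put
$$\rho_f=\tilde{\mathbb E}'[f\,\phi\phi^\top],\qquad\rho=\rho_1.$$
For a symmetric tensor $T$, the top Hermite component gives $\mathbb E\langle T,G^{\otimes k}\rangle^2\ge k!\,\|T\|^2$. Also $\mathbb E\|G\|^{2k}=\prod_{i<k}(d+2i)\le k!\,d^k$. Hence $\rho\succeq(2kd^k)^{-1}I$, and we may define
$$(Kf)(v)=\phi^\top\rho^{-1/2}\rho_f\,\rho^{-1/2}\phi.$$

Let $\mathcal P$ be the space of forms of degree $2k$, with inner product $(f,g)=\tilde{\mathbb E}'[fg]$ and norm $|f|=(f,f)^{1/2}$. On the sphere, $\mathcal P$ contains every form of even degree at most $2k$. The operator $K$ takes values in $\mathcal P$.

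**Lemma 3.1.**

*(a) $K$ maps sums of squares to sums of squares, $K1=1$, and $\tilde{\mathbb E}'Kf=\tilde{\mathbb E}'f$.*

*(b) On $\mathcal P$, the operator $K$ is self-adjoint and $0\preceq K\preceq I$.*

*(c) For $s$ as in Theorem 1.4, $(s,(I-K)s)\le r^2\|S\|_{\rm op}^2/k$.*

*Proof.* If $f$ is SoS, then $\rho_f\succeq0$, so $Kf$ is SoS. Next, $K1=\|\phi\|^2=1$. For $g\in\mathcal P$,
$$(g,Kf)=\operatorname{tr}\big(\rho_g\rho^{-1/2}\rho_f\rho^{-1/2}\big).$$
Taking $g=1$ completes (a). The formula also shows that $K$ is self-adjoint on $\mathcal P$, with $(f,Kf)=\|\rho^{-1/4}\rho_f\rho^{-1/4}\|^2\ge0$.

For $f\in\mathcal P$, the block matrix $\begin{pmatrix}\rho&\rho_f\\\rho_f&\rho_{f^2}\end{pmatrix}$ is positive semidefinite, because $\tilde{\mathbb E}'$ has degree $6k$. Using $\operatorname{tr}(A^2)\le\|A\|^2$ and then the Schur complement,
$$(f,Kf)\le\|\rho^{-1/2}\rho_f\|^2=\operatorname{tr}(\rho_f\rho^{-1}\rho_f)\le\operatorname{tr}\rho_{f^2}=|f|^2.\tag{4}$$
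This proves (b).

For (c), let $S_\alpha$ apply $S$ to an ordered tuple $\alpha$ of $r$ distinct tensor positions. The average $\bar S$ of the $S_\alpha$ preserves symmetric tensors, and $\phi^\top\bar S\phi=s$. Thus $\operatorname{tr}(\rho_s\bar S)=|s|^2$.

If $\alpha$ and $\alpha'$ are disjoint, then $\langle S_\alpha\phi,S_{\alpha'}\phi\rangle=s^2$. At most a fraction $r^2/k$ of the pairs intersect, and each of those has pseudoexpectation at most $\|S\|_{\rm op}^2$. Hence
$$\operatorname{tr}(\rho\bar S^2)\le|s|^2+r^2\|S\|_{\rm op}^2/k.$$
Finally, since $\operatorname{tr}((\rho^{1/2}\bar S)^2)\le\operatorname{tr}(\rho\bar S^2)$,
$$0\le\big\|\rho^{-1/4}\rho_s\rho^{-1/4}-\rho^{1/4}\bar S\rho^{1/4}\big\|^2\le(s,Ks)-2|s|^2+\operatorname{tr}(\rho\bar S^2).$$
The last two displays give (c). ∎

### 3.2 Reconstruction on a Tree: Proof of Theorem 1.4

Let $\mathcal H\subseteq\mathcal P$ be spanned by the eigenvectors of $K$ whose eigenvalues satisfy $\lambda^2\ge3/4$. At each level $\ell\ge0$ we construct an SoS partition $(q_z)$ in $\mathcal P$. For each $f\in\mathcal H$ we also construct numbers $\hat f(z)$ that are *unbiased*, meaning that
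$$\sum_z\hat f(z)\,q_z=f.\tag{5}$$
Let $b_\ell(f)=\sum_z\hat f(z)^2\,\tilde{\mathbb E}'[q_z]$ be their second moment.

**Level zero.** For $a,b\in[D]$, put $q_{a,b,\pm}=(\phi_a\pm\phi_b)^2/(4D)$. These polynomials sum to $1$.

Given $f\in\mathcal H$, let $g=K^{-1}f\in\mathcal H$ and $F=\rho^{-1/2}\rho_g\rho^{-1/2}$, so that $f=\phi^\top F\phi$. The numbers $\hat f(a,b,\pm)=\pm DF_{ab}$ satisfy (5). By (4), $\|F\|^2\le2kd^k|g|^2$. Since $|g|^2\le\frac43|f|^2$,
$$b_0(f)\le3kd^{3k}|f|^2.$$

**The next level.** Its outcomes are pairs of outcomes from the previous level. With $g=K^{-1}f$, define
$$q_{(z,z')}=K(q_zq_{z'}),\qquad\hat f(z,z')=\frac{\hat g(z)+\hat g(z')}2.$$
By Lemma 3.1(a), this is again an SoS partition of degree $2k$. It satisfies (5), because $\sum\hat f(z,z')q_zq_{z'}=g$ and $Kg=f$. Since $K$ preserves $\tilde{\mathbb E}'$,
$$b_\ell(f)=\sum_{z,z'}\frac{(\hat g(z)+\hat g(z'))^2}4\,\tilde{\mathbb E}'[q_zq_{z'}]=\frac12b_{\ell-1}(g)+\frac12|g|^2.$$

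**Solving the recursion.** Let $f_\lambda$ denote the component of $f$ with eigenvalue $\lambda$. Iterating gives
$$b_\ell(f)=\sum_{i=1}^\ell2^{-i}|K^{-i}f|^2+2^{-\ell}b_0(K^{-\ell}f)\le\sum_\lambda\frac{|f_\lambda|^2}{2\lambda^2-1}+\Big(\frac23\Big)^\ell3kd^{3k}|f|^2.$$
Fix $\ell=O(k\log d)$ so that the last term is at most $|f|^2/k$. This determines the partition, independently of $s$.

**The error.** Given $s$, let $f$ be its orthogonal projection onto $\mathcal H$. By (5),
$$\sum_z\tilde{\mathbb E}'\big[q_z(s-\hat f(z))^2\big]=|s|^2-2(s,f)+b_\ell(f)=|s-f|^2+b_\ell(f)-|f|^2.$$
If $\lambda^2<3/4$, then $1\le8(1-\lambda)$. If $\lambda^2\ge3/4$, then
$$\frac1{2\lambda^2-1}-1=\frac{2(1-\lambda^2)}{2\lambda^2-1}\le8(1-\lambda).$$
The error is therefore at most $8(s,(I-K)s)+|s|^2/k$. By Lemma 3.1(c) and $|s|\le\|S\|_{\rm op}$, this is at most $9r^2\|S\|_{\rm op}^2/k$. ∎

## 4 From Variance Reduction to Oblivious Rounding

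Section 4.1 reduces moment polynomials to a simpler family. Section 4.2 gives a second conditioning step, and Section 4.3 shows that the simpler polynomials are then nearly constant. Section 4.4 constructs the real vector, and Section 4.5 combines these steps.

### 4.1 Elementary Polynomials

Call a polynomial *elementary of degree $m$* if it has the form
$$e(v)=\mathbb E_\omega\big[s_\omega(v)^j\,\langle H_\omega,v^{\otimes n}\rangle\big],\qquad s_\omega(v)=v^\top\Sigma_\omega v,\qquad2j+n=m.$$
Here $0\preceq\Sigma_\omega\preceq I$, and the random tensor $H$ satisfies $\mathbb E\langle H,T\rangle^2\le\|T\|^2$ for all $T$. The pair $(\Sigma,H)$ may be dependent. By Cauchy–Schwarz, every scalar random variable $a$ satisfies
$$\|\mathbb E_\omega[aH]\|^2\le\mathbb E_\omega a^2.\tag{6}$$

The same bound holds when $a$ is a random polynomial and a pseudoexpectation $L$ is applied to both sides. To see this, expand $a$ in a basis that diagonalizes the form $L[pp']$. In particular, $L[e^2]\le\mathbb E_\omega L[s^{2j}]\le1$ whenever $L$ has degree at least $2m$.

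**Lemma 4.1.** *Every $f\in\mathcal M_m$ is a limit of finite sums $\sum_ja_je_j$, where the $e_j$ are elementary of degree $m$ and $\sum_j|a_j|\le(Cm)^{m/2}$.*

*Proof.* Replacing $(X,\xi)$ by $(\chi X,\chi^m\xi)$, for an independent random sign $\chi$, makes $X$ centered. By Fact 2.1, at the cost of a factor $C^m$ we may assume $X\preceq_{\rm cx}G/2$. Conditional expectations of $X$ on increasing finite $\sigma$-fields that generate $\sigma(X)$ keep this property and converge in $L_m$. So we may also assume that $X$ is finitely supported.

Let $W$ be a Brownian motion independent of $(X,\xi)$. With the maps of Fact 2.2, $Z=\Psi_X(W_1)$ is standard Gaussian. If $P_\tau$ is the heat semigroup, Itô's formula gives
$$Z=X+\int_0^1\Gamma_\tau\,dW_\tau,\qquad\Gamma_\tau=\nabla P_{1-\tau}\Psi_X(W_\tau),\qquad\|\Gamma_\tau\|_{\rm op}\le1.$$
Put $\Sigma=I-\int_0^1\Gamma_\tau\Gamma_\tau^\top d\tau$, so that $0\preceq\Sigma\preceq I$. The exponential martingale yields
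$$e^{\langle v,X\rangle}=\mathbb E\Big[e^{\langle v,Z\rangle-\|v\|^2/2}\;e^{v^\top\Sigma v/2}\;\Big|\;X,\xi\Big].$$

The first factor equals $\sum_n\langle\mathrm{He}_n(Z),v^{\otimes n}\rangle/n!$, where the Hermite tensors satisfy $\mathbb E\langle\mathrm{He}_n(Z),T\rangle^2\le n!\,\|T\|^2$. The integrand is entire in $v$ and bounded by $e^{\|v\|\|Z\|+\|v\|^2}$, so we may compare terms of degree $m$. With $n=m-2j$, this gives
$$f(v)=\sum_j\binom m{2j}(2j-1)!!\,\sqrt{n!}\;\;\mathbb E\Big[(v^\top\Sigma v)^j\Big\langle\frac{\xi\,\mathrm{He}_n(Z)}{\sqrt{n!}},v^{\otimes n}\Big\rangle\Big].$$
Each expectation is elementary, and the coefficients sum to at most $2^mm^{m/2}$. ∎

### 4.2 Removing Global Correlations

For a pseudoexpectation $L$ with mean $\mu=L[v]$, define the $d^i\times d$ matrix
$$B_i(L)=L\big[v^{\otimes i}(v-\mu)^\top\big].$$
Thus $B_0=0$ and $B_1$ is the pseudocovariance. The polynomials $p_g(v)=2^{-d-1}(1+\langle g,v\rangle)^2$, for $g\in\{\pm1\}^d$, form an SoS partition. They satisfy $\sum_gg\,p_g(v)=v$.

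**Lemma 4.2.** *Start from a pseudoexpectation of degree $4k$ on the sphere, and condition on $(p_g)$ repeatedly. Stop after $J$ steps, with $J$ uniform in $\{0,\dots,k-1\}$, and call the result $L$. Then $\mathbb E\|B_i(L)\|^2\le2/k$ for every $i\le k$.*

*Proof.* Consider one step from a current pseudoexpectation $L$. Put $B=B_i(L)$ and $\psi=v^{\otimes i}-L[v^{\otimes i}]$, so that $B=L[\psi v^\top]$. The step changes $L[v^{\otimes i}]$ by $L_g[\psi]$, and
$$\mathbb E_g\langle L_g[\psi],Bg\rangle=L\langle\psi,Bv\rangle=\|B\|^2.$$
For a uniform sign vector $g'$ we have $\mathbb E\langle a,g'\rangle^2\langle b,g'\rangle^2\le3\|a\|^2\|b\|^2$. Since $L[vv^\top]$ is positive semidefinite with trace one,
$$\mathbb E_g\|Bg\|^2=\tfrac12\,\mathbb E\Big[\|Bg'\|^2\big(1+2\langle g',\mu\rangle+g'^\top L[vv^\top]g'\big)\Big]\le2\|B\|^2.$$
Cauchy–Schwarz now gives $\mathbb E_g\|L_g[\psi]\|^2\ge\|B\|^2/2$.

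During $k$ steps the degree stays at least $2k$, so $L[v^{\otimes i}]$ is a martingale in the unit ball. Its squared increments have total expectation at most $1$, which proves the lemma. ∎

### 4.3 Elementary Polynomials Become Constant

Fix an elementary $e$ of degree $m$, and let $L$ be a pseudoexpectation on the sphere of degree at least $2m$. Put $\sigma_\omega=L[s_\omega]\in[0,1]$, and define
$$T_L=\mathbb E_\omega[\sigma^jH],\qquad e_L=\langle T_L,\mu^{\otimes n}\rangle,\qquad V(L)=\mathbb E_\omega L[(s-\sigma)^2].$$
By (6), $\|T_L\|\le1$. The number $e_L$ depends only on the first two moments of $L$.

**Lemma 4.3.** *We have*
$$L[(e-e_L)^2]\le2m^2\big(V(L)+\|B_1(L)\|\big),\qquad|L[e]-e_L|\le m\sqrt{V(L)}+\sum_{i<m}\|B_i(L)\|.$$

*Proof.* Write $e-e_L=E_1+E_2$, where
$$E_1=\big\langle\mathbb E_\omega[(s^j-\sigma^j)H],v^{\otimes n}\big\rangle,\qquad E_2=\langle T_L,v^{\otimes n}-\mu^{\otimes n}\rangle.\tag{7}$$
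Lagrange's identity, (6) and Claim 2.4 give $L[E_1^2]\le j^2V(L)$.

By telescoping, $E_2=\sum_{i<n}\langle v^{\otimes i},A_i(v-\mu)\rangle$. Here $A_i$ is $T_L$ with its last $n-i-1$ positions contracted against $\mu$, so $\|A_i\|\le1$. The $i$-th term has pseudoexpectation $\langle A_i,B_i\rangle$. Its square has pseudoexpectation at most $L\|A_i(v-\mu)\|^2\le\|B_1\|$. Both claims follow from the triangle inequality. ∎

### 4.4 Constructing a Real Unit Vector

**Lemma 4.4.** *Let $L$ be a pseudoexpectation on the sphere, and let $\eta=\|B_1(L)\|$. There is a finitely supported random unit vector $u$ such that every elementary $e$ of degree $m$ satisfies*
$$\mathbb E(e(u)-e_L)^2\lesssim m^2\eta,\qquad|\mathbb Ee(u)-e_L|\lesssim m^2\eta.$$

*Proof.* If $\eta>1/2$, any unit vector works, because $|e(u)|\le1$ and $|e_L|\le1$. So assume $\eta\le1/2$.

**Construction.** Let $\Pi$ be the orthogonal projection onto $\mu^\perp$. Since $I-\Pi$ has rank at most one,
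$$\nu^2:=\|\mu\|^2+\operatorname{tr}(\Pi B_1\Pi)\in[1-\eta,1].$$
Put $\mu'=\mu/\nu$. Write $\Pi B_1\Pi/\nu^2=\sum_ab_ab_a^\top$ with nonzero orthogonal vectors $b_a\perp\mu$. For independent uniform signs $\chi_a$, set
$$u=\mu'+\sum_a\chi_ab_a.$$
Then $\|u\|=1$ always. Let $L'$ denote expectation over $u$. Its covariance satisfies $\|B_1(L')\|=(\sum_a\|b_a\|^4)^{1/2}\le2\eta$.

**The first two moments barely change.** We have $\|\mu'-\mu\|\le1-\nu\le\eta$. In nuclear norm, the projection changes the second moment matrix by at most $2\eta$, and the rescaling changes it by at most $\eta$. Hence $\sigma'_\omega=L'[s_\omega]$ is within $3\eta$ of $\sigma_\omega$. By (6),
$$|e_{L'}-e_L|\le(3j+n)\eta.$$
It therefore suffices to prove both bounds with $e_{L'}$ in place of $e_L$.

**Mean square.** For each $\omega$, write $s_\omega(u)-\sigma'_\omega=Y+Q$, where
$$Y=2\sum_a\chi_a\langle\Sigma\mu',b_a\rangle,\qquad Q=\sum_{a\ne a'}\chi_a\chi_{a'}\,b_a^\top\Sigma b_{a'}.$$
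Then $L'[Y^2]\le4\|B_1(L')\|\le8\eta$ and $L'[Q^2]\le2\|B_1(L')\|^2\le8\eta^2$. Thus $V(L')\lesssim\eta$, and Lemma 4.3 applied to $L'$ gives the first bound.

**Mean.** We use the decomposition (7) for $L'$. Flipping $\chi_a$ moves $u$ by $2\|b_a\|$, so
$$\|L'[\chi_au^{\otimes i}]\|\le i\|b_a\|.\tag{8}$$
Since the $b_a$ are orthogonal, (8) gives $\|B_i(L')\|^2\le i^2\sum_a\|b_a\|^4$. Therefore $|L'[E_2]|\le\sum_{i<n}2i\eta\le m^2\eta$.

If $j=0$, then $E_1=0$. Otherwise, Taylor's theorem on $[0,1]$ gives
$$s^j-\sigma'^j=j\sigma'^{\,j-1}Y+R,\qquad|R|\le j|Q|+j^2(Y^2+Q^2).$$
Here $|Q|\le1$, because $Q$ is a difference of two numbers in $[0,1]$. Also $L'[Y^4]\le3L'[Y^2]^2$. Hence $L'[R^2]\lesssim j^4\eta^2$, and by (6) the term $R$ contributes $O(j^2\eta)$ to $L'[E_1]$.

Let $\hat b_a=b_a/\|b_a\|$. By (6) and (8), the term containing $Y$ contributes at most
$$2jn\sum_a\|b_a\|^2\big(\mathbb E_\omega\langle\Sigma\mu',\hat b_a\rangle^2\big)^{1/2}\le2jn\Big(\sum_a\|b_a\|^4\Big)^{1/2}\le4jn\eta.$$
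The first inequality is Cauchy–Schwarz, together with the orthonormality of the $\hat b_a$ and $\|\Sigma\mu'\|\le1$. ∎

### 4.5 Proof of Theorem 1.3

Starting from $\tilde{\mathbb E}'$, perform three steps.

1. Condition on the partition of Section 3.
2. Apply Lemma 4.2, obtaining a pseudoexpectation $L$ of degree at least $2k$.
3. Draw $u$ from $L$ as in Lemma 4.4.

To an outcome $(z,J,g_1,\dots,g_J,u)$, attach the vector $u$ and the polynomial
$$\tfrac1k\,\Pr[u\mid z,J,g_1,\dots,g_J]\;q_z\,p_{g_1}\cdots p_{g_J}.$$
These polynomials form an SoS partition of degree at most $4k$ that depends only on $\tilde{\mathbb E}$. From now on, $(q_z,u_z)$ refers to this partition.

Let $e$ be elementary of degree $m\le k$. Section 3, applied to each $\Sigma_\omega$, gives $\mathbb EV(L)\le9/k$, since step 2 does not increase expected variance. Lemma 4.2 gives $\mathbb E\|B_i(L)\|\le\sqrt{2/k}$. By Lemmas 4.3 and 4.4,
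$$\sum_z\tilde{\mathbb E}'\big[q_z(e-e(u_z))^2\big]\lesssim\frac{m^2}{\sqrt k},\qquad\Big|\tilde{\mathbb E}'\Big[e-\sum_zq_z\,e(u_z)\Big]\Big|\lesssim\frac{m^2}{\sqrt k}.$$

Replacing $\tilde{\mathbb E}'$ by $\tilde{\mathbb E}$ at most doubles the first quantity. It changes the second by at most $2/k$, because every degree-$6k$ pseudoexpectation on the sphere assigns the bracketed polynomial a value in $[-2,2]$.

The left side of (2) and the square root of the left side of (1) are seminorms in $f$ on a finite-dimensional space. Lemma 4.1 now gives the theorem. ∎

**Remark 4.5 (Sampling).** The partition is exponentially large, but it can be sampled efficiently. To draw a level-$\ell$ outcome from a functional $L$, recursively draw $z$ from $L\circ K$. Then draw $z'$ from $p\mapsto L[K(q_zp)]/L[Kq_z]$, and return $K(q_zq_{z'})$. This takes $O(2^\ell)=d^{O(k)}$ calls, each doing linear algebra in dimension $d^{O(k)}$. In step 2 the probability of $g$ is quadratic in $g$, so its coordinates can be drawn one at a time. We count exact real operations, including eigendecompositions.

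## 5 Implications of Theorem 1.3

### 5.1 Certifying the True Moments

**Theorem 5.1.** *Let $f\in\mathcal M_m$ and $k\ge m$. With $\delta=(Cm)^{m/2}/\sqrt k$,*
$$\{\|v\|^2=1\}\ \vdash_{6k}\quad\min_{\|u\|=1}f(u)-\delta\ \le\ f(v)\ \le\ \max_{\|u\|=1}f(u)+\delta.$$

*Proof.* By (2), $\tilde{\mathbb E}f$ is within $\delta$ of an average of true values of $f$. Apply Fact 2.3 and enlarge $C$. ∎

For fixed $m$, degree $O(1/\delta^2)$ therefore certifies both extreme moments to accuracy $\delta$, in every dimension.

### 5.2 Treating a Direction as a Real Vector

In SoS arguments it is often easy to prove an inequality for each fixed real direction, and hard to do so when the direction is a variable. The next theorem converts the first kind of proof into the second. Its error does not depend on the number of statistics or auxiliary variables.

**Theorem 5.2.** *Let $\mathcal A$ be a system in variables $(v,y)$ that contains $\|v\|^2=1$ and is bounded as in Fact 2.3. Let $m\le k$, let $f_1,\dots,f_N\in\mathcal M_1\cup\dots\cup\mathcal M_m$, and let $h_0,\dots,h_N$ be polynomials in $(v,y)$ of degree at most $k$. Suppose that $\mathcal A\vdash_{2k}\frac1N\sum_{i\ge1}h_i^2\le1$, and that for every real unit vector $u$,*
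$$\mathcal A\ \vdash_{2k}\quad h_0+\frac1N\sum_{i\ge1}f_i(u)\,h_i\ge0.$$
*Then*
$$\mathcal A\ \vdash_{6k}\quad h_0+\frac1N\sum_{i\ge1}f_i(v)\,h_i\ge-(Cm)^{m/2}k^{-1/4}.$$

*Proof.* Let $\tilde{\mathbb E}$ have degree $6k$ and satisfy $\mathcal A$. Apply Theorem 1.3 to its restriction to $v$. The pseudoexpectation of the left side equals
$$\sum_z\tilde{\mathbb E}\Big[q_z\Big(h_0+\frac1N\sum_if_i(u_z)h_i\Big)\Big]+\frac1N\sum_{i,z}\tilde{\mathbb E}\big[q_z\,(f_i(v)-f_i(u_z))\,h_i\big].$$
Each term of the first sum is nonnegative, because $q_z$ times a degree-$2k$ proof is a degree-$6k$ proof. By Cauchy–Schwarz and (1), the second sum has absolute value at most $(Cm)^{m/2}k^{-1/4}$. Apply Fact 2.3 and enlarge $C$. ∎

### 5.3 Certifiable Resilience Equals Resilience

The resilience [SCV18] of a centered vector $X$ at level $\epsilon$ is
$$R(\epsilon)=\max_{\|u\|=1}\ \max\big\{\mathbb E[w\langle u,X\rangle]:\ 0\le w\le1,\ \mathbb Ew\le\epsilon\big\}.$$
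The warm-up argument of [DHPT24] certifies the bound $O(\sqrt m\,\epsilon^{1-1/m})$ on samples. With the same axioms, we certify $R(\epsilon)$ itself.

**Theorem 5.3.** *For all $\epsilon,\gamma\in(0,1)$ there is $t=t(\epsilon,\gamma)$ with the following property. Let $x_1,\dots,x_N$ be independent copies of a centered $1$-subgaussian $X\in\mathbb R^d$, where $N\ge d^t$. With probability at least $0.99$,*
$$\Big\{\|v\|^2=1,\ w_i^2=w_i,\ \sum_iw_i\le\epsilon N\Big\}\ \vdash_t\quad\frac1N\sum_iw_i\langle v,x_i\rangle\le R(\epsilon)+\gamma.$$

*Proof.* For each $u$, the inner maximum in $R(\epsilon)$ equals
$$\min_{\tau\ge0}\ \epsilon\tau+\mathbb E(\langle u,X\rangle-\tau)_+.$$
The value at $\tau=0$ is at most $1$, so there is a minimizer $\tau(u)\le1/\epsilon$.

We first find a polynomial $P(x)\ge x_+$ such that $\mathbb EP(Z)\le\mathbb EZ_++\gamma/4$ for every $(1+1/\epsilon)$-subgaussian scalar $Z$. For any polynomial $h$ and any $\theta>0$,
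$$|x|\le h^2+|x^2-h^4|^{1/2}\le h^2+\theta+\theta^{-3}(x^2-h^4)^2.$$
Let $P$ be the average of $x$ and the right side, with $\theta=\gamma/4$. Choose $a=a(\epsilon)>0$ so that $\mathbb Ee^{10aZ^2}\le2$ for all such $Z$. By Bernstein's weighted approximation theorem, a polynomial $h$ can make $\sup_xe^{-ax^2}\big|h(x)-|x|^{1/2}\big|$ arbitrarily small. A sufficiently accurate $h$ gives the required $P$.

Write $P(x-\tau)=\sum_{m\le M}a_m(\tau)x^m$. For $\tau\in[0,1/\epsilon]$ we have $|a_m(\tau)|\le A$, where $M$ and $A$ depend only on $\epsilon$ and $\gamma$. Modulo $w^2=w$,
$$P(x)-wx=w^2(P(x)-x)+(1-w)^2P(x).$$
This is SoS, because nonnegative univariate polynomials are. So for each fixed $\tau\ge0$, the axioms prove in degree $M+2$ that
$$\frac1N\sum_iw_i\langle v,x_i\rangle\le\epsilon\tau+\sum_{m\le M}a_m(\tau)\big(f_m(v)+\langle\Delta_m,v^{\otimes m}\rangle\big).\tag{9}$$
Here $f_m(v)=\mathbb E\langle v,X\rangle^m$ and $\Delta_m=\frac1N\sum_ix_i^{\otimes m}-\mathbb EX^{\otimes m}$.

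Take $k\ge M+2$ and a degree-$6k$ pseudoexpectation satisfying the axioms. Let $(q_z,u_z)$ be given by Theorem 1.3. Multiply (9), with $\tau=\tau(u_z)$, by $q_z$, and sum over $z$. By (1) and Cauchy–Schwarz,
$$\tilde{\mathbb E}\,\frac1N\sum_iw_i\langle v,x_i\rangle\le R(\epsilon)+\frac\gamma4+A\sum_{m=1}^M\Big((Cm)^{m/2}k^{-1/4}+\|\Delta_m\|\Big).$$
Finally, $\mathbb E\|\Delta_m\|^2\le\mathbb E\|X\|^{2m}/N\le(2md)^m/N$. Choose $k$, and then $t\ge6k$, large in terms of $\epsilon$ and $\gamma$. The last term is then at most $\gamma/2$ with probability $0.99$, and Fact 2.3 applies. ∎

### 5.4 Lower Bounds on the Degree

**Proposition 5.4.** *For every even $t\ge4$ there is a degree-$t$ pseudoexpectation $\tilde{\mathbb E}$ on a sphere with the following properties.*

*(a) Some $1$-subgaussian $X$ satisfies $\tilde{\mathbb E}\,\mathbb E\langle v,X\rangle^4\ge\max_{\|u\|=1}\mathbb E\langle u,X\rangle^4+c/t$.*

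*(b) Whenever $\tilde{\mathbb E}$ is written as a mixture of degree-four pseudoexpectations on the sphere, some diagonal sign matrix $S$ gives $v^\top Sv$ expected variance at least $c/t$.*

*Proof.* By [Gri01, Sch08], there is a 3XOR system with $M=O(t)$ equations, at most $2M/3$ of which can hold together, that is satisfied by a degree-$3t$ pseudoexpectation on the cube. Their systems are random, so deleting a small fraction of the equations ensures that each variable occurs $O(1)$ times.

Form a graph whose vertices $a$ are pairs consisting of an equation and a satisfying assignment to its three variables. Join inconsistent pairs. Let $A$ be the adjacency matrix and $\Delta$ the maximum degree, so that $3\le\Delta=O(1)$. The independence number is at most $2M/3$. By the Motzkin–Straus theorem [MS65],
$$p^\top(I+A)p\ge\frac3{2M}\quad\text{for every probability vector }p.\tag{10}$$
Let $v_a$ be $M^{-1/2}$ times the cubic indicator of the assignment $a$. This defines a degree-$t$ pseudoexpectation on the sphere. The quartic $Q(v)=\sum_{a,b}(I+A)_{ab}v_a^2v_b^2$ has $\tilde{\mathbb E}Q=1/M$.

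For (a), give each edge an independent random sign. Add it to one endpoint and subtract it from the other, and let $y_a$ be the total at $a$. Put $X_a=\sqrt{1+y_a/\Delta}\;\zeta_a$. Here the $\zeta_a$ are further independent symmetric three-valued variables, with variance $1$ and fourth moment
$$\frac{3(1-\Delta^{-2})}{1+\Delta^{-2}\deg a}\in[1,3].$$
The coordinates of $X$ are bounded by $\sqrt6$ and have independent symmetric signs, so $X$ is $O(1)$-subgaussian. Since $\mathbb Ey_ay_b=-A_{ab}$ for $a\ne b$,
$$\mathbb E\langle v,X\rangle^4=3\|v\|^4-3\Delta^{-2}Q(v).$$
By (10), the gap is at least $3/(2M\Delta^2)$. Rescaling $X$ proves (a).

For (b), let $L$ be a component of the mixture. Applying (10) to $p_a=L[v_a^2]$ gives
$$\frac3{2M}\le L[Q]+(\Delta+1)\sum_a\operatorname{Var}_L(v_a^2).$$
The average of $L[Q]$ is $1/M$, so the sum of variances has average $\Omega(1/M)$. That sum is the mean of $\operatorname{Var}_L(v^\top Sv)$ over all diagonal sign matrices $S$. ∎

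## 6 Conclusions and Open Problems

As far as subgaussian moments can detect, a pseudoexpectation of large constant degree on the sphere is a real distribution. Two quantitative questions remain open.

**The Exact Rate.** Theorem 1.4 is optimal up to a constant for quadratic forms. For fourth moments, we only place the worst-case integrality gap at degree $t$ between $c/t$ and $C/\sqrt t$.

**Dependence on the Order.** To make the error small compared with the $m$-th Gaussian moment, our bound needs degree exponential in $m$. The loss comes entirely from Lemma 4.1. Does degree $\mathrm{poly}(m)$ suffice?
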